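# A No-Go Theorem for Translation Invariance under Arbitrary Interpolation Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A column of $n$ pixels is translated by fractions of a pixel, using a filter with $w$ taps. If the weights are analytic in the shift and $n$ is a power of two, fewer than $22w^3$ independent features are exactly invariant, however large $n$ is. The same bound holds for every $n$ under a condition met by the standard filters. If the weights are only continuous and $n$ is prime, the number is $O_w(n/\log n)$. Examples show that the hypotheses cannot simply be dropped.

## Field of the Work

This work concerns the features that a preprocessor can pass to a kernel machine, or to any other classifier, when they must be exactly invariant under subpixel translation.

## Background

Burges considered a cyclic column of pixels translated by linear interpolation, $x'_j=(1-\alpha)x_j+\alpha x_{j+1}$. His No-Go Theorem says that every invariant $C^1$ function has the form $F(\sum_jx_j)$ (see C.J.C. Burges, *Incorporating invariances by preprocessing for kernel-based methods*, EP 0 867 831 A2, 1998; see also his chapter Geometry and invariance in kernel based methods, in *Advances in Kernel Methods*, MIT Press, 1999). The proof inverts this particular two-tap filter explicitly. It leaves open whether a cubic, spline or specially designed filter can escape the obstruction. Some filters do: for odd $n$, trigonometric interpolation with $n$ taps has $n-1$ independent invariants.

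Later work constructs invariant kernels by integration over transformations or by passing to a quotient (e.g., see B. Haasdonk and H. Burkhardt, Invariant kernel functions for pattern analysis and machine learning, *Machine Learning* 68, 2007; and F.J. Király, A. Ziehe and K.-R. Müller, arXiv:1411.7817). It is also known that the space spanned by the integer shifts of a compactly supported function admits no other translations (see A. Aldroubi, C. Cabrelli, C. Heil, K. Kornelson and U. Molter, arXiv:0804.1597), and that the usual resampling operators fail to compose (see A. Shocher, arXiv:2610.22472). These results do not count the nonlinear invariants that survive. We know of no earlier bound on that number for general filters with more than two taps.

## Summary

We bound the number of invariants in terms of the number of taps. The invariants need only be measurable, the weights may be transcendental functions of the shift, and the filter may be designed separately for each $n$.

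The main step determines the number of local invariants, to within $22w^3$, from the multiplicative relations among the zeros of the filter. It rests on a rank bound for algebraic curves that is independent of degree and genus. The remaining count is done by a 2-adic argument when $n$ is a power of two, and by reduction modulo $n$ when $n$ is prime.

## Detailed Description

### Introduction

Let $S$ be the cyclic shift on $\mathbf R^n$, $(S\mathbf x)_j=x_{j+1}$. Write $\mu_n$ for the $n$-th roots of unity, $\mu$ for all roots of unity, and $\mu_{\ell^\infty}$ for those of order a power of the prime $\ell$. Put $X(\zeta)=\sum_jx_j\zeta^{-j}$ for $\zeta\in\mu_n$, so that $S$ multiplies $X(\zeta)$ by $\zeta$. Throughout, $d=w-1\ge1$.

**Definition:** A *$w$-tap interpolator* is a continuous family of nonzero real polynomials $m_\alpha(z)$, $0\le\alpha\le1$, of degree at most $d$, such that:

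- $m_1=zm_0$, and $m_0$ has no zero on the unit circle;
- for each $\zeta\in\mu$, $m_\alpha(\zeta)$ vanishes for at most countably many $\alpha$.

It is *analytic* if its coefficients are real analytic on $[0,1]$, in which case the second condition is automatic. Translation by $\alpha$ is

$$T_\alpha=m_0(S)^{-1}m_\alpha(S).\tag{1}$$

Thus $T_0=I$ and $T_1=S$. For an ordinary finite filter $m_0$ is a power of $z$. A general $m_0$ allows for the prefilter used in spline interpolation. Burges's case is $m_\alpha=1-\alpha+\alpha z$.

**Definition:** A value of $\alpha$ is *regular* if $T_\alpha$ is invertible. An *invariant* is a measurable $u:\mathbf R^n\to\mathbf R$ such that $u\circ T_\alpha=u$ almost everywhere for each regular $\alpha$.

### Invariants and the Generated Group

The $T_\alpha$ need not form a group. The group they generate acts by translations in the coordinates $\log X(\zeta)$, which Burges used to construct his additive invariants.

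**Definition:** A *relation* is a function $c:\mu_n\to\mathbf C$ such that

$$\sum_\zeta c(\zeta)\log m_\alpha(\zeta)\tag{2}$$

is locally constant on the set of regular $\alpha$, the logarithms being chosen locally continuous. The relations form a vector space $V_n$. Put $\nu_n=\dim V_n$.

**Lemma (Counting):** Near any point at which no $X(\zeta)$ vanishes, there are $\nu_n$ real coordinates of which every invariant is almost everywhere a function. In particular, at most $\nu_n$ invariants are functionally independent. If $g\mid n$ and all relations are supported on $\mu_g$, then every invariant is almost everywhere a function of the $g$ sums

$$\sum_{j\equiv r\ (\mathrm{mod}\ g)}x_j,\qquad r=0,\dots,g-1.\tag{3}$$

**Proof:** Let $E$ be the real space of $y\in\mathbf C^{\mu_n}$ with $y(\bar\zeta)=\overline{y(\zeta)}$. It acts on images by $X\mapsto e^yX$. Let $\mathfrak g\subset E$ be the real span of the increments of $(\log m_\alpha(\zeta))_\zeta$ over intervals of regular values. Its annihilator is $V_n$, so it has codimension $\nu_n$.

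The $y$ that preserve an invariant $u$ almost everywhere form a subgroup of $E$. This subgroup is closed, since the action on $\arctan u$ is continuous in $L^1_{\rm loc}$. An increment from $\beta$ to $\alpha$ acts as $T_\alpha T_\beta^{-1}$, and is joined to $0$ by a path of increments. It therefore lies in the identity component of the subgroup, which is a linear subspace. So $\mathfrak g$ preserves $u$, and Fubini's theorem in logarithmic coordinates gives the first assertion.

In the last case, $\mathfrak g$ contains every $y\in E$ vanishing on $\mu_g$. Then $u$ depends only on the $X(\zeta)$ with $\zeta\in\mu_g$ and, if $n$ is even and $g$ odd, on the sign of $X(-1)$. The map $T_1^g=S^g$ fixes the former and reverses that sign. Finally, these $X(\zeta)$ are linear combinations of the sums (3). ∎

### A First Example: Cubic Convolution

The standard cubic filter, with parameter $-1/2$ (see R.G. Keys, Cubic convolution interpolation for digital image processing, *IEEE Trans. ASSP* 29, 1981), factors as

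$$m_\alpha(z)=(1-\alpha+\alpha z)\left(z-\tfrac12\alpha(1-\alpha)(z-1)^2\right).\tag{4}$$

A relation gives the identity $\sum_\xi c(\xi)\,\partial_\alpha m_\alpha(\xi)/m_\alpha(\xi)=0$ between rational functions of $\alpha$. Fix $\zeta\ne1$ in $\mu_n$ and take $\alpha=1/(1-\zeta)$. At $z=\xi\in\mu_n$, the first factor in (4) vanishes only if $\xi=\zeta$. The second factor equals $\xi(1+\frac12|1-\xi|^2/|1-\zeta|^2)$, which is nonzero. Taking the residue gives $c(\zeta)=0$. Hence, for every $n$, the only invariants are the functions $F(\sum_jx_j)$.

For a general filter, one zero in $\alpha$ can be shared by many frequencies, and the weights need not extend to the complex plane. A different argument is needed.

### The Zeros of a General Filter

Suppose that $m_\alpha$ is holomorphic in $\alpha$ on a disc, complex coefficients being allowed. Near every point outside a discrete set there is a disc $\Delta$ on which

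$$m_\alpha(z)=\gamma(\alpha)Q(z)\prod_i(z-r_i(\alpha))^{e_i},\qquad e_i\ge1,\quad\sum_ie_i\le d.\tag{5}$$

Here $\gamma$ and the $r_i$ are holomorphic and nowhere zero, and the *moving zeros* $r_i$ are distinct and nonconstant.

**Definition:** Two moving zeros belong to the same *class* if $r_i^a\equiv r_j^b$ for some nonzero integers $a,b$. A moving zero is *free* if it is alone in its class.

These identities persist under analytic continuation. Taking a sufficiently divisible root of one member, we can write the members of a class as

$$r_i=\eta_it^{q_i},\qquad\eta_i\in\mu,\quad q_i\in\mathbf Z\setminus\{0\}.\tag{6}$$

Call two functions, or two numbers, $f,g$ *multiplicatively independent* if $f^ag^b=1$ with integers $a,b$ forces $a=b=0$. The parameters $t$ of different classes are multiplicatively independent.

### A No-Go Theorem for w Taps

Put

$$b(s)=1+(s-1)(22s^2+1),\qquad\text{so that}\quad b(1)=1,\quad b(s)\le22s^3.\tag{7}$$

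**Theorem (No-Go):** Let $m_\alpha$ be a $w$-tap interpolator.

**(a)** If it is analytic and $n$ is a power of two, then $\nu_n\le b(w-1)$.

**(b)** If it is analytic on some subinterval and has a free zero there, then $\nu_n\le b(w-1)$ for every $n$. Moreover, there is an integer $N$, depending only on the interpolator, such that every invariant is almost everywhere a function of the sums (3) with $g=\gcd(n,N)$. For $n$ prime to $N$, the only invariants are the functions $F(\sum_jx_j)$.

**(c)** If $n$ is prime, then with no further hypothesis $\nu_n\le C(w)\,n/\log n$, where $C(w)$ depends only on $w$.

Linear interpolation has a single moving zero, which is free. Part (b) gives $\nu_n\le1$, so the relation supported at $\zeta=1$ spans $V_n$. The Counting Lemma then recovers Burges's theorem, for measurable functions.

The proof occupies the next five sections.

### Torsion Points with Multiplicities

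Let $f$ be a nonconstant meromorphic function on a compact connected Riemann surface $Y$. Write $p_f(y)$ for its local degree at $y$ divided by $\deg f$. These numbers sum to one on every fibre of $f$.

The next lemma adapts the method of auxiliary curves of Beukers and Smyth, from which the constant 22 also comes (see F. Beukers and C.J. Smyth, Cyclotomic points on curves, in *Number Theory for the Millennium I*, 2002). We need a version that records branches and tangencies.

**Lemma (Torsion Points):** If $f,g$ are nonconstant and multiplicatively independent, then

$$\sum_{P\in\mu^2}\ \sum_{y,y'\in(f,g)^{-1}(P)}\min\{p_f(y)p_g(y'),\,p_g(y)p_f(y')\}\le22.\tag{8}$$

**Proof:** Let $\Gamma$ be the image curve in $(\mathbf C^*)^2$, and let $A,B$ be the degrees of the two coordinates on it. For a branch $\beta$ of $\Gamma$ at $P$, let $a_\beta,b_\beta$ be the local degrees of the coordinates. Put

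$$M(P)=\sum_{\beta,\beta'}\min(a_\beta b_{\beta'},\,b_\beta a_{\beta'}).$$

Local degrees multiply under composition, so the degree of $Y$ over $\Gamma$ cancels, and the left side of (8) is $\sum_PM(P)/AB$.

By Puiseux expansion, distinct branches with local degrees $(a,b)$ and $(a',b')$ have intersection number at least $\min(ab',ba')$. Say that a curve *matches* $\Gamma$ at $P$ if it does not contain $\Gamma$, and its branches at $P$ have the same list of local degrees as those of $\Gamma$. Such a curve meets $\Gamma$ at $P$ with multiplicity at least $M(P)$. We shall find a short list of curves containing a match at every torsion point of $\Gamma$.

We may assume that $\Gamma$ has a torsion point. Its stabilizer $H=\{\eta:\eta\Gamma=\Gamma\}$ is then finite, for otherwise $\Gamma$ would be a torsion translate of a subtorus, and $f,g$ would be dependent. Choose a surjective monomial map $\pi:(\mathbf C^*)^2\to(\mathbf C^*)^2$ with kernel $H$. The curve $\Gamma_1=\pi(\Gamma)$ has trivial stabilizer, and $\pi^{-1}(\Gamma_1)=\Gamma$.

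If an automorphism $\sigma$ of $\mathbf C$ fixes $\mu$ pointwise and moves $\Gamma_1$, then $\Gamma^\sigma$ matches $\Gamma$ at every torsion point. Bézout's theorem on $\mathbf P^1\times\mathbf P^1$ gives $\sum M(P)\le2AB$.

Otherwise $\Gamma_1$ is defined over $K_l$ for some $l\ge1$, where $K_l$ is the field generated by $\mu_{2^l}$ and all roots of unity of odd order. Multiply $f$ and $g$ by roots of unity so as to minimize $l$. This does not change (8). For $k\ge2$, let $\sigma_k$ extend to $\mathbf C$ the nontrivial automorphism of $K_k/K_{k-1}$. It multiplies each root of unity in $K_k$ by $\pm1$. Let $\sigma_1$ be an automorphism that squares all roots of unity of odd order.

Let $P\in\Gamma$ be torsion, let $P_1=\pi(P)$, and let $k\ge1$ be least with $P_1\in K_k^2$. Below, $\epsilon\in\{\pm1\}^2$.

1. *Suppose $k>l$.* Then $\sigma_k$ preserves $\Gamma_1$, and $\sigma_kP_1=\epsilon P_1$ with $\epsilon\ne1$. Use the curve $\epsilon\Gamma_1^{\sigma_k}=\epsilon\Gamma_1\ne\Gamma_1$. There are three such curves.

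2. *Suppose $k\le l$ and $l\ge2$.* Then $\sigma_lP_1=\epsilon P_1$. Use $\epsilon\Gamma_1^{\sigma_l}$. If this were $\Gamma_1$, then $P_1^{-1}\Gamma_1$ would be defined over $K_{l-1}$, contrary to minimality. There are at most four such curves.

3. *Suppose $k=l=1$.* Then $P_1^2=\epsilon\,\sigma_1P_1$. Use $\{R:R^2\in\epsilon\Gamma_1^{\sigma_1}\}$. Squaring is birational on $\Gamma_1$, since the stabilizer is trivial, and so it doubles the degrees of the coordinates. The image of $\Gamma_1$ is therefore not $\epsilon\Gamma_1^{\sigma_1}$, and the chosen curve does not contain $\Gamma_1$. There are at most four such curves.

Pull these curves back by $\pi$. In cases 1 and 2 the result is $\eta\Gamma^\sigma$ with $\eta=P/\sigma P$. In case 3 it is $\{R:R^2\in\eta\Gamma^\sigma\}$ with $\eta=P^2/\sigma P$. Field automorphisms, translations and squaring all preserve the local degrees of a branch, so each pullback matches $\Gamma$ at $P$. Its total intersection with $\Gamma$ is at most $2AB$ in cases 1 and 2, and at most $4AB$ in case 3. Cases 2 and 3 cannot both occur. Hence $\sum M(P)\le(3\cdot2+4\cdot4)AB=22AB$. ∎

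### A Rank Bound Independent of Degree

Let $\mathcal C$ be the space of finitely supported functions $c:\mu\to\mathbf C$ with $\sum c(\zeta)=0$, extended by zero to the Riemann sphere. For $c\in\mathcal C$ put

$$\omega_c=\sum_\zeta c(\zeta)\frac{dz}{z-\zeta}.$$

This form is regular at $0$ and $\infty$. Given functions $t_1,\dots,t_s$, consider the equation

$$\sum_{j=1}^st_j^*\omega_{c_j}=0,\qquad(c_1,\dots,c_s)\in\mathcal C^s.\tag{9}$$

The next proof rescales the unknowns and then takes a second moment. This plan comes from the rank bounds for design matrices (see B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, arXiv:1009.4375; and Z. Dvir, S. Saraf and A. Wigderson, arXiv:1211.0330). The rescaling suited to (8) is that of Lewis (see D.R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63, 1978).

**Lemma (Algebraic Rank):** Let $t_1,\dots,t_s$ be nonconstant, pairwise multiplicatively independent meromorphic functions on $Y$. The solutions of (9) form a space of dimension at most $22s^2(s-1)$.

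**Proof:** Write $p_j=p_{t_j}$. Taking residues in (9), and absorbing $\deg t_j$ into $c_j$, gives

$$\sum_jp_j(y)\,c_j(t_j(y))=0\qquad(y\in Y).\tag{10}$$

The coefficients are real, so it suffices to bound the dimension $k\ge1$ of a finite dimensional space of real, finitely supported solutions. Evaluating a basis at $(j,\zeta)$ gives vectors $\mathbf v_{j\zeta}$ that span $\mathbf R^k$. Only finitely many are nonzero, and sums below run over those.

Change the basis by a matrix of determinant one that minimizes $\sum|\mathbf v_{j\zeta}|$. The minimum exists because this sum is a norm in the matrix. Its first variation shows that $\sum\mathbf v\mathbf v^T/|\mathbf v|$ is a scalar matrix, and after scaling it is the identity. Write $\mathbf v_{j\zeta}=\lambda_{j\zeta}\mathbf u_{j\zeta}$ with $\lambda_{j\zeta}>0$ and $|\mathbf u_{j\zeta}|=1$. The traces of the identity and of its square give

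$$\sum\lambda_{j\zeta}=k,\qquad\sum\lambda_{i\zeta}\lambda_{j\xi}\langle\mathbf u_{i\zeta},\mathbf u_{j\xi}\rangle^2=k.\tag{11}$$

Fix $y$. Put $a_j(y)=p_j(y)\lambda_{j,t_j(y)}$ and $\mathbf u_j=\mathbf u_{j,t_j(y)}$, omitting indices whose vector is zero. Equation (10) says $\sum a_j\mathbf u_j=0$. Therefore

$$\sum_ja_j^2\le\sum_{i\ne j}a_ia_j|\langle\mathbf u_i,\mathbf u_j\rangle|\le(\max_ja_j)\sum_{i\ne j}\min(a_i,a_j)|\langle\mathbf u_i,\mathbf u_j\rangle|.$$

Also $(\max a_j)\sum a_j\le\sqrt s\sum a_j^2$. Divide by $\max a_j$ and sum over $y$. Since $p_j$ sums to one on each fibre, we obtain

$$k\le\sqrt s\sum_{i\ne j}\sum_{\zeta,\xi}W_{i\zeta,j\xi}\,|\langle\mathbf u_{i\zeta},\mathbf u_{j\xi}\rangle|,\qquad W_{i\zeta,j\xi}=\sum_{\substack{t_i(y)=\zeta\\t_j(y)=\xi}}\min(a_i(y),a_j(y)).\tag{12}$$

The product of the terms of $W_{i\zeta,j\xi}$ at $y$ and $y'$ is at most

$$\min\{a_i(y)a_j(y'),\,a_j(y)a_i(y')\}=\lambda_{i\zeta}\lambda_{j\xi}\min\{p_i(y)p_j(y'),\,p_j(y)p_i(y')\}.$$

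So (8) gives $\sum_{\zeta,\xi}W_{i\zeta,j\xi}^2/(\lambda_{i\zeta}\lambda_{j\xi})\le22$ for each $i\ne j$. Applying Cauchy–Schwarz to (12), and using (11),

$$k\le\sqrt s\cdot\sqrt{22s(s-1)}\cdot\sqrt k.\qquad∎$$

We pass to transcendental functions by an argument of Ax (see J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93, 1971).

**Lemma (Analytic Rank):** Let $t_1,\dots,t_s$ be nonconstant, nowhere zero, pairwise multiplicatively independent holomorphic functions on a disc. The solutions of (9) form a space of dimension at most $b(s)-1$.

**Proof:** Let $Z\subset(\mathbf C^*)^s$ be the Zariski closure of the image of $\mathbf t=(t_1,\dots,t_s)$. It is irreducible. A solution of (9) defines a closed rational form $\theta=\sum_j\omega_{c_j}(z_j)$ on $Z$ with $\mathbf t^*\theta=0$.

Among these forms choose a maximal family $\theta_1,\dots,\theta_h$ that is independent over $\mathbf C(Z)$. For $\alpha$ outside a discrete set, $\mathbf t(\alpha)$ is a smooth point at which the $\theta_i$ are regular and independent, and they annihilate $\mathbf t'(\alpha)\ne0$. Thus $h\le s-1$.

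Any other such form is $\sum\phi_i\theta_i$ with $\phi_i\in\mathbf C(Z)$. Since it is closed, $\sum d\phi_i\wedge\theta_i=0$. Contracting with $\mathbf t'(\alpha)$ gives $(\phi_i\circ\mathbf t)'=0$, and Zariski density makes each $\phi_i$ constant. The forms $\theta$ therefore span a complex space of dimension at most $s-1$.

It remains to count the solutions with $\theta=0$ on $Z$. For all but countably many $\alpha_0$, the point $\mathbf t(\alpha_0)$ is smooth, and its coordinates are pairwise multiplicatively independent and lie outside $\mu$. Fix such an $\alpha_0$, and choose $\alpha_1$ with $t_j(\alpha_1)\ne t_j(\alpha_0)$ for all $j$. Any two points of an irreducible variety lie on an irreducible curve in it (see D. Mumford, *Abelian Varieties*, §6). Take such a curve through $\mathbf t(\alpha_0)$ and $\mathbf t(\alpha_1)$. On its smooth completion the coordinates are nonconstant and pairwise multiplicatively independent, and $\theta$ restricts to zero. By the preceding lemma these solutions have dimension at most $22s^2(s-1)$. ∎

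### The General Count

To each class (6) attach the operator

$$(Lc)(\xi)=\sum_{i\text{ in the class}}e_i\,c(\eta_i\xi^{q_i}).\tag{13}$$

**Theorem (General Count):** Suppose that (5) holds on $\Delta$, that $Q$ has no zero in $\mu_n$, and that there are $s\ge1$ classes, with operators $L_1,\dots,L_s$. Let $V_n(\Delta)$ be the space of $c:\mu_n\to\mathbf C$ with $\sum c(\zeta)\,d\log m_\alpha(\zeta)=0$ on $\Delta$. Let $\mathcal K_n$ be the space of $c\in\mathcal C$ supported on $\mu_n$ with $L_1c=\dots=L_sc=0$. Then

$$\dim\mathcal K_n\le\dim V_n(\Delta)\le\dim\mathcal K_n+b(s).\tag{14}$$

**Proof:** Let $c\in\mathcal C$ be supported on $\mu_n$. The sum of the forms $e_i(\eta_iz^{q_i})^*\omega_c$ over the $j$-th class is regular at $0$ and $\infty$, and has simple poles with residues $L_jc$. So $L_jc\in\mathcal C$, and this sum is $\omega_{L_jc}$. The factor $\gamma$ in (5) contributes nothing, since $\sum c(\zeta)=0$. Hence

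$$\sum_\zeta c(\zeta)\,d\log m_\alpha(\zeta)=\sum_ie_i\,r_i^*\omega_c=\sum_jt_j^*\omega_{L_jc},$$

where $t_j$ is the parameter of the $j$-th class. Thus $c\mapsto(L_jc)_j$ maps $V_n(\Delta)\cap\mathcal C$ into the solutions of (9), with kernel $\mathcal K_n$. This subspace has codimension at most one in $V_n(\Delta)$. Apply the Analytic Rank Lemma. ∎

**Proof of (b):** Choose $\Delta$ centred on the subinterval. The definition of an interpolator ensures that $Q$ has no zero in $\mu$, and $V_n\subset V_n(\Delta)$. For a free zero we may take $t=r_i$, so that $Lc=e_ic$. Hence $\mathcal K_n=0$, and $\dim V_n(\Delta)\le b(d)$ for all $n$.

Extension by zero gives $V_n(\Delta)\subset V_{n'}(\Delta)$ when $n\mid n'$. The union of these spaces is therefore finite dimensional, and is supported on some $\mu_N$. So $V_n$ is supported on $\mu_{\gcd(n,N)}$, and the Counting Lemma applies. ∎

### Stacks Whose Length Is a Power of Two

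**Lemma (Odd Class):** An analytic interpolator has a class whose total multiplicity $\sum e_i$ is odd.

**Proof:** Continue (5) and (6) along a path from $0$ to $1$ in a complex neighbourhood of $[0,1]$, with interior avoiding the exceptional discrete set. Near the two ends no zero is on the unit circle. Since $m_1=zm_0$, the numbers of zeros inside the circle at the two ends differ by one.

At either end, a class contributes $\sum_{q_i>0}e_i$ to this number if $|t|<1$, and $\sum_{q_i<0}e_i$ if $|t|>1$. If every class had even total multiplicity, the two counts would have the same parity. ∎

**Lemma (Injectivity):** Suppose that $\sum e_i$ is odd in (13) and that $n$ is a power of two. If $c\in\mathcal C$ is supported on $\mu_n$ and $Lc=0$, then $c=0$.

**Proof:** The equations have integer coefficients, so suppose that there is a nonzero integer solution. Write $|q_i|=2^{v_i}o_i$ with $o_i$ odd, and let $\eta_i'$ be the 2-primary part of $\eta_i$. Fix $\xi\in\mu_{2^\infty}$, and sum $(Lc)(\xi\xi')=0$ over all $\xi'$ of odd order. For exactly $o_i$ values of $\xi'$, the odd part of $\eta_i\xi'^{q_i}$ is trivial. Hence

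$$\sum_ie_io_i\,c(\eta_i'\xi^{q_i})=0\qquad(\xi\in\mu_{2^\infty}).\tag{15}$$

Regard $\mu_{2^\infty}$ as lying in an algebraic closure of $\mathbf Q_2$. The field it generates over $\mathbf Q_2$ has residue field $\mathbf F_2$, in which all these roots of unity reduce to $1$. Define $f$ on $\mathbf Q_2^*$ by

$$f(k)=k^{-1}\sum_\zeta c(\zeta)\zeta^k\quad(k\in\mathbf Z_2),\qquad f(k)=0\quad(k\notin\mathbf Z_2).$$

This function is continuous and not identically zero. It vanishes on $n\mathbf Z_2$ because $\sum c(\zeta)=0$, so it has compact support in $\mathbf Q_2^*$.

Multiply (15) by $\xi^k$, with $0\ne k\in\mathbf Z_2$, and sum over $\xi$. The $i$-th term contributes zero unless $k/q_i\in\mathbf Z_2$. In that case it contributes $e_i|q_i|(\eta_i')^{-k/q_i}(k/q_i)f(k/q_i)$. Thus

$$\sum_{i:\ k/q_i\in\mathbf Z_2}e_i\,\mathrm{sgn}(q_i)\,(\eta_i')^{-k/q_i}f(k/q_i)=0.\tag{16}$$

For $k\notin\mathbf Z_2$ the sum is empty, so (16) holds on all of $\mathbf Q_2^*$.

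Divide $f$ by a value of greatest absolute value, and reduce modulo the maximal ideal. We obtain a nonzero, locally constant, compactly supported function $\bar f:\mathbf Q_2^*\to\mathbf F_2$ with $\sum e_i\bar f(k/q_i)=0$. It is invariant under an open subgroup $U\subset\mathbf Z_2^*$. It is therefore an element of the group ring

$$\mathbf F_2[\mathbf Q_2^*/U]=\mathbf F_2[G][y,y^{-1}],\qquad G=\mathbf Z_2^*/U,\quad y=[2],$$

and it is annihilated by $\tau=\sum e_i[q_i]$. Since $|G|$ is a power of two, $\tau^{|G|}=\sum e_iy^{|G|v_i}$. This element of $\mathbf F_2[y,y^{-1}]$ is nonzero, because its value at $y=1$ is $1$. The group ring is a free module over the domain $\mathbf F_2[y,y^{-1}]$, so $\bar f=0$, a contradiction. ∎

**Proof of (a):** The two lemmas give $s\ge1$ and $\mathcal K_n=0$. Apply (14). ∎

### Stacks of Prime Length

Call a class *unbalanced* if $\sum_{q_i=q}e_i\ne\sum_{q_i=-q}e_i$ for some $q$. In the next lemma neither the exponents $q_i$ nor the orders of the $\eta_i$ are assumed bounded.

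**Lemma (Unbalanced Class):** Let $L$ belong to an unbalanced class with $\sum e_i\le d$, and let $p$ be prime. The functions $c$ supported on $\mu_p$ with $Lc=0$ form a space of dimension $O_d(p/\log p)$.

**Proof:** The $i$-th term of $Lc$ is supported on $C_i=\{\xi:\eta_i\xi^{q_i}\in\mu_p\}$, a coset of $\mu_{p|q_i|}$. Cosets of equal size are equal or disjoint. We may therefore label one index $0$ so that

$$\sum_{i:\ C_i=C_0}e_i\,\mathrm{sgn}(q_i)\ne0.\tag{17}$$

Denote $\ell$-primary components by a subscript $\ell$. Then $C_i=\prod_\ell C_{i,\ell}$, and

$$c(\eta_i\xi^{q_i})=c(\eta_{i,p}\xi_p^{q_i})\prod_{\ell\ne p}\mathbf 1_{C_{i,\ell}}(\xi_\ell).$$

*Step 1: the primes $\ell\ne p$.* Put $h=|C_{0,\ell}|$. There are at most $d-1$ indices $i\ne0$. So we can choose $x_\ell\in C_{0,\ell}$ outside every $C_{i,\ell}$, $i\ne0$, of size at most $h/d$. For the same reason there is an $M\in\{h,dh,\dots,d^{d-1}h\}$ such that no $|C_{i,\ell}|$ lies in $(M,dM]$.

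Take the smallest coset in $\mu_{\ell^\infty}$ that contains $C_{0,\ell}$ and has size greater than $dM$. In it choose $y_\ell$ outside every $C_{i,\ell}$ of size at most $M$. Cosets in $\mu_{\ell^\infty}$ are nested or disjoint, so a $C_{i,\ell}$ of size greater than $M$ contains both of $x_\ell,y_\ell$ or neither.

The functional $\phi\mapsto\phi(x_\ell)-\phi(y_\ell)$ thus takes the value $0$ or $1$ on each $\mathbf 1_{C_{i,\ell}}$. It takes the value $1$ when $C_{i,\ell}=C_{0,\ell}$. Whenever it takes the value $1$, we have $x_\ell\in C_{i,\ell}$ and

$$1/d\le|C_{i,\ell}|/|C_{0,\ell}|\le d^d.\tag{18}$$

Apply these functionals to $Lc=0$ at the finitely many $\ell\ne p$ for which some $C_{i,\ell}\ne\{1\}$, and set $\xi_\ell=1$ at the other $\ell\ne p$. This leaves

$$\sum_{i\in I}e_i\,c(\eta_{i,p}\xi_p^{q_i})=0,$$

where every $i\in I$ satisfies (18) for all $\ell\ne p$.

*Step 2: the prime $p$.* Let $v=v_p(q_0)$. Choose $\theta$ of order $p^{v+1}$ and $\xi_0\in C_{0,p}$, and evaluate at $\xi_p=\xi_0\theta^x$ for $x=0,\dots,p-1$. A term with $v_p(q_i)>v$ is constant in $x$. A term with $v_p(q_i)<v$ is supported on at most one value of $x$, which does not depend on $c$. A term with $v_p(q_i)=v$ vanishes unless $C_{i,p}=C_{0,p}$.

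Let $J=\{i\in I:C_{i,p}=C_{0,p}\}$, and identify $\mu_p$ with $\mathbf F_p$ through the generator $\theta^{q_0}$. We have shown that, for certain $b_i\in\mathbf F_p$, the function

$$(\mathcal Ac)(x)=\sum_{i\in J}e_i\,c(\rho_ix+b_i),\qquad\rho_i=q_i/q_0,\tag{19}$$

lies in a fixed space of dimension at most $d$. It suffices to bound the nullity of $\mathcal A$.

The $\rho_i$ are units at $p$, and (18) bounds their $\ell$-parts for all other primes $\ell$. They therefore lie in a finite set of rationals depending only on $d$. The indices $i\in J$ with $|\rho_i|=1$ are exactly those with $C_i=C_0$, since cosets of equal size with a common point coincide.

*Step 3: reduction modulo $p$.* The nullity of the integer matrix $\mathcal A$ cannot decrease modulo $p$. Over $\mathbf F_p$ it is triangular in the basis $1,x,\dots,x^{p-1}$, with diagonal entries $\sum_{i\in J}e_i\rho_i^k$. So its nullity is at most the number of $k\in\{0,\dots,p-1\}$ for which this entry vanishes.

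Fix the parity of $k$, collect terms with equal $|\rho_i|$, and clear denominators. For $p$ large in terms of $d$, the condition becomes

$$\sum_{a=1}^r\gamma_ay_a^k\equiv0\pmod p.\tag{20}$$

Here $r\le d$, the $\gamma_a$ are integers with $0<|\gamma_a|\le d<p$, and the $y_a$ are distinct positive integers at most $D<p$, where $D\ge2$ depends only on $d$. Moreover $r\ge1$. Indeed, the terms with $|\rho_i|=1$ have positive total coefficient for even $k$, and nonzero total coefficient for odd $k$ by (17).

Suppose that (20) has solutions $k_1<\dots<k_r\le k_1+\Lambda$. Then $p$ divides $\det(y_a^{k_j-k_1})$. This integer is nonzero, because by Descartes' rule of signs a nonzero polynomial with at most $r$ terms has fewer than $r$ positive roots. Its absolute value is at most $d!\,D^{d\Lambda}$.

Take $\Lambda$ to be the greatest integer with $d!\,D^{d\Lambda}<p$. Any $\Lambda$ consecutive values of $k$ then include fewer than $2d$ vanishing entries. The nullity is thus $O_d(p/\log p)$, the small primes being absorbed in the constant. ∎

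**Proof of (c):** Regard a nonzero polynomial $m$ of degree at most $d$ as having $d$ zeros on the Riemann sphere, and put

$$\Phi(m)=\sum_{\text{zeros }r}\frac{1-|r|}{1+|r|},$$

a zero at infinity contributing $-1$. The function $\Phi$ is continuous, and $\Phi(m_1)-\Phi(m_0)=2$.

For a regular $\alpha_0$, take a ball about $m_{\alpha_0}$ in $\mathbf C^{d+1}$ on which $m(\zeta)\ne0$ for all $\zeta\in\mu_n$. The equations

$$\sum_\zeta c(\zeta)\log\frac{m(\zeta)}{m_{\alpha_0}(\zeta)}=0\qquad(c\in V_n)$$

define a complex analytic subset of this ball, containing $m_\alpha$ for $\alpha$ near $\alpha_0$. Countably many such subsets contain all the $m_\alpha$ with $\alpha$ regular. Each subset is a countable union of connected complex manifolds.

If $\Phi$ were constant on each of these manifolds, then $\Phi(m_\alpha)$ would take only countably many values, since the non-regular $\alpha$ are countable. That contradicts the intermediate value theorem. So one of the manifolds contains a holomorphic disc on which $\Phi$ is not constant. The complement of a discrete set in a disc is connected and dense, so we may shrink to a disc $\Delta$ on which (5) holds and $\Phi$ is still not constant. For this holomorphic family, $V_n\subset V_n(\Delta)$, and $Q$ has no zero in $\mu_n$.

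The expression $(1-|t|^q)/(1+|t|^q)$ is odd in $q$, so a balanced class contributes zero to $\Phi$. Some class is therefore unbalanced. The last lemma and (14) give $\nu_n\le O_d(n/\log n)+b(d)$. This completes the proof of the No-Go Theorem. ∎

### Illustrative Filters

Cubic convolution was treated above. Part (b) covers two other standard families, in every order.

**Splines and Lagrange filters.** Consider B-spline interpolation of degree $e\ge1$, or centred Lagrange interpolation of odd degree $e$. Both have approximation order $e+1$ and support of length $e+1$ (see T. Blu, P. Thévenaz and M. Unser, MOMS: maximal-order interpolation of minimal support, *IEEE Trans. Image Processing* 10, 2001). By the Strang–Fix conditions, the kernel $\varphi$ has moments $\sum_j\varphi(\alpha-j)(j-\alpha)^k$ independent of $\alpha$ for $k\le e$.

On an interval where the weights are polynomial, $m_\alpha$ is therefore, up to a power of $z$, the Taylor polynomial of degree $e$ at $z=1$ of $z^\alpha A(z)$. Here $A$ is fixed and $A(1)=1$. Continuing to $\alpha\to\infty$,

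$$m_\alpha(1+y/\alpha)\longrightarrow E_e(y)=\sum_{k=0}^ey^k/k!.$$

By a theorem of Schur, $E_e$ is irreducible over $\mathbf Q$ (e.g., see R.F. Coleman, On the Galois groups of the exponential Taylor polynomials, *Enseign. Math.* 33, 1987). So the moving zeros are $r_i=1+(y_i+o(1))/\alpha$, where the $y_i$ are the distinct roots of $E_e$. An identity $r_i^a=r_j^b$ gives $y_j=\rho y_i$ with $\rho=a/b$. Irreducibility forces $E_e(\rho y)=E_e(y)$, so $\rho=1$ and $i=j$. Every moving zero is free.

**Lanczos filters.** For window radius $a\ge2$ the weights are, up to a common factor,

$$(-1)^j\,\frac{\sin(\pi(\alpha-j)/a)}{(\alpha-j)^2},\qquad j=1-a,\dots,a.$$

Continue to $\alpha=2a$. There the weight with $j=a$ vanishes, while those with $j=a-1$ and $j=1-a$ do not. Exactly one zero tends to infinity, and the others have finite nonzero limits. That zero is free.

### Limits of the Theorem

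Write $\beta=1-\alpha$ in the following examples.

**The bound in (a) must grow with $w$.** Let $3\le w=2h+1\le n$ and $\zeta_k=e^{2\pi ik/n}$. Define an analytic interpolator by $m_\alpha(\zeta_k)=\zeta_k^he^{2\pi ik\alpha/n}$ for $|k|\le h$. It has the $w-1$ independent invariants $X(1)$, $|X(\zeta_k)|$ for $1\le k\le h$, and $\arg(X(\zeta_k)/X(\zeta_1)^k)$ for $2\le k\le h$. The best exponent of $w$ thus lies between 1 and 3. We do not determine it.

**Analyticity is needed in (a).** Take $m_\alpha=\beta+\alpha z^2$ for $\alpha\le\frac12$, and $m_\alpha=\beta(1+z^2)+(2\alpha-1)z$ for $\alpha\ge\frac12$. The ratio $m_\alpha(\zeta)/m_\alpha(-\zeta)$ is real wherever it is defined on the unit circle. If $4\mid n$, the arguments modulo $\pi$ of $X(\zeta)/X(-\zeta)$, for $\zeta$ in the open first quadrant, are $n/4-1$ independent invariants.

**The conditions on $n$ in (a) and (c), and the free zero in (b), cannot be dropped.** Take the analytic four-tap interpolator

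$$m_\alpha(z)=\frac{(\beta^2-\alpha\beta z+\alpha^2z^2)(\beta z+\alpha)}{\alpha^3+\beta^3}.\tag{21}$$

On the unit circle its modulus is $|\beta^3+\alpha^3z^3|/(\alpha^3+\beta^3)$. So $|X(\zeta)|/|X(\xi)|$ is invariant whenever $\zeta^3=\xi^{\pm3}$. If $3\mid n$, the $\lfloor n/2\rfloor+1$ independent moduli fall into $\lfloor n/6\rfloor+1$ groups. This gives $n/3$ independent invariants.

**The bound in (c) cannot be replaced by a constant.** Take

$$m_\alpha(z)=(\beta+\alpha z^2)(\beta z+\alpha).\tag{22}$$

Then $T_\alpha$ multiplies $X(\zeta)$ by $\psi(\zeta)\psi(\zeta^{-2})$, where $\psi(\zeta)=\beta+\alpha/\zeta$. Each cycle $(\zeta_j)$ of even length of the map $\zeta\mapsto\zeta^{-2}$ gives the nonconstant invariant $\prod_jX(\zeta_j)^{(-1)^j}$. For prime $n$ these cycles are closed under conjugation, so different cycles give independent invariants.

If $n=2^l-1>3$ is prime, then $-2$ has order $2l$ modulo $n$, and

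$$\nu_n\ge\frac{n-1}{2\log_2(n+1)}.$$

The order $n/\log n$ is thus attained at every such Mersenne prime, although it is not known that there are infinitely many. Unboundedness over the primes is unconditional. For any odd prime $k$, Chebotarev's theorem gives a prime $n\equiv7\pmod8$ that splits completely in $\mathbf Q(\mu_k,2^{1/k})$. Modulo this prime, $-2$ is a nonsquare and a $k$-th power, so there are at least $k$ cycles of even length.

## Claims

The following have been proved for a cyclic column of $n$ pixels and measurable invariants.

1. If $n$ is a power of two, every analytic $w$-tap interpolator has at most $1+(w-2)(22(w-1)^2+1)$ independent invariants.

2. The same bound holds for all $n$ if the interpolator has a free zero, as the spline, odd-degree Lagrange and Lanczos filters do. For $n$ prime to an integer depending on the filter, the only invariants are then the functions $F(\sum_jx_j)$. For linear interpolation and cubic convolution this last conclusion holds for every $n$.

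3. If $n$ is prime, every continuous $w$-tap interpolator has $O_w(n/\log n)$ independent invariants.

4. No bound of order $o(n)$ holds for all interpolators and all $n$: the four-tap filter (21) has at least $n/3$ independent invariants whenever $3\mid n$.
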